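\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\mathcal{F}}
\newcommand{\Xspl}{\mathbf{X}}
\newcommand{\G}{\widetilde{G}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\te}{\tilde{\epsilon}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\braces}[1]{\left\{#1\right\}}

\title{A short analysis of nearest neighbor cluster trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kpotufe and von Luxburg showed that subgraphs of a $k$-NN graph recover the cluster tree of a H\"older density, and that the estimate can be pruned of every spurious cluster. The hard step is to show that the sample points of a cluster stay connected. Does one have to construct a path between them?

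Our first contribution is a proof that constructs no such path and uses no VC theory. We check that every vertex in a dense region has a neighbor closer to any distant target, and then apply the intermediate value theorem to the distance from a component. Our second contribution is a by-product: the guarantees hold for a wider range of $k$, with the same error terms and the same separation radius.
\end{abstract}

\section{Introduction}
Take the $k$-nearest neighbor ($k$-NN) graph of a sample from a density $f$, and delete its vertices one by one, lowest estimated density first. \citet{KV11} proved a finite sample theorem comparing the connected components (CCs) that appear with those of the level sets of $f$: samples from a connected dense set stay together, and samples on opposite sides of a valley stay apart. Their pruning guarantees are consequences of this theorem.

Our first contribution is a short, self-contained proof. Its core can be told in a few lines. Suppose each vertex near a connected set $A$ has a neighbor strictly closer to any given target at distance $R$. Let $U$ be a component of the graph that meets $A$. No point of $A$ can be at distance exactly $R$ from $U$, because its nearest vertex in $U$ would have a neighbor that is nearer still. Since $A$ is connected, all of $A$ lies within $R$ of $U$. The same reasoning, with a sample point of $A$ as the target, puts that point in $U$. The hypothesis concerns one vertex at a time, and a union bound verifies it.

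Our second contribution is a weaker condition on $k$. For a graph whose edges reach $\theta$ times the $k$-NN radius in $\real^d$, the requirement
$k\gtrsim \max\{1,\sqrt2/\theta\}^d\, d\ln (n/\delta)$ becomes
$k\gtrsim \max\{1,1.25/\theta\}^d\,(d+\ln (n/\delta))$.

\subsection{Related work}
Consistency for cluster trees goes back to \citet{H81}. \citet{CD10} established it for a robust form of single linkage. They connect two sample points by walking along a continuous path, choosing each new vertex in a half-ball that a VC inequality shows to be occupied.

\citet{KV11} adapt this walk to $k$-NN graphs, where the step length changes along the way. Besides a density bound and the VC inequality, they need a comparison of empirical with population $k$-NN radii, an induction that carries the scale from step to step, and a termination argument. Of these ingredients we keep only the density bound.

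The simplest later analysis we know that has the constant $\sqrt2$ is that of \citet{CDKV14}. It retains the VC inequality and the walk, but runs the walk at the single smallest scale. For $k$-NN graphs at level $\lambda$ it asks for $\theta\geq\sqrt2$ and $k\gtrsim(\sup f/\lambda)\,d\log n$. It assumes no smoothness, so it is not comparable with the theorem proved here. One can also cover a cluster by small whole balls, as \citet{MHL09} do. But a ball of diameter $s$ has only $2^{-d}$ times the volume of a ball of radius $s$, and this loses the constant $\sqrt2$. \citet{JK16}, who work with $\theta=1$, require $k\gtrsim 2^d d\log n$.

The property of having a neighbor closer to the target is borrowed from greedy geographic routing. \citet{WYYJ06} determine when it holds in random planar networks, and \citet{GHS09} characterize it through Voronoi cells. Testing finitely many directions around each point is also an old device \citep{S77,Y82}. What we add is its combination with the distance to a component, which handles clusters of any shape and at all levels at once.

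The remaining steps are not new. Lemma~\ref{lem:density} is the density bound of \citet{KV11}, who build on \citet{DW77}; see also \citet{DK14}. Lemmas~\ref{lem:separation}, \ref{lem:modes} and \ref{lem:pruning} follow the arguments of \citet{KV11}, shortened so that they need neither population radii nor VC bounds. All are proved in full below. The only probabilistic result we quote is the Chernoff bound.

\section{Preliminaries}
Let $\Xspl=\braces{X_1,\dots,X_n}$ consist of independent draws from a distribution $\dist$ with density $f$ on $\real^d$; they are almost surely distinct. Fix $1\leq k<n$ and $\theta>0$. We write $B(x,r)$ for a closed ball and $v_d$ for the volume of the unit ball, with $v_0=1$.

\begin{definition}[$k$-NN graphs]
Let $r_{k,n}(x)$ be the distance from $x$ to its $k$-th nearest point in $\Xspl\setminus\{x\}$. Distinct $u,w\in\Xspl$ are adjacent in the $k$-NN graph if $\norm{u-w}\leq\theta\max\{r_{k,n}(u),r_{k,n}(w)\}$. The mutual $k$-NN graph has $\min$ in place of $\max$. Throughout, $G_n$ is either graph.\footnote{These are the graphs used in the proofs of \citet{KV11}. Their printed definition has population radii in place of $r_{k,n}$. Appendix~\ref{app:population} covers that reading too.}
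\end{definition}

\subsection{Cluster tree}
A path is a continuous injective map from $[0,1]$ to $\real^d$, and a set is connected if it contains a path between any two of its points. Let $G(\lambda)$ be the collection of CCs of $\braces{f\geq\lambda}$. The sets in $\braces{G(\lambda)}_{\lambda>0}$ are pairwise nested or disjoint, and they form the cluster tree of $f$. Its leaves are its minimal sets.

\section{Algorithm}
\begin{definition}[$k$-NN density estimate]
Let $f_n(x)\doteq k/(n v_d r_{k,n}^d(x))$. For $t>0$ let $\rho(t)\doteq(k/(n v_d t))^{1/d}$, so that $\rho$ is decreasing and $r_{k,n}(x)=\rho(f_n(x))$.
\end{definition}
Level $\lambda$ of the empirical tree is the subgraph $G_n(\lambda)$ of $G_n$ induced by the sample points with $f_n\geq\lambda$.

\subsection*{Pruning}
Fix $\te\geq0$. The pruned graph $\G_n(\lambda)$ of \citet{KV11} has the same vertices as $G_n(\lambda)$. If $\lambda>\te$, two of them share a CC of $\G_n(\lambda)$ exactly when they share a CC of $G_n(\lambda-\te)$. If $\lambda\leq\te$, they all share one CC. Lowering $\lambda$ only adds vertices and merges CCs, so these CCs again form a tree.

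\section{Results Overview}
The assumptions are those of \citet{KV11}. For some $F,L,\alpha>0$:
\begin{enumerate}
\item[(A.1)] $f\leq F$ on $\real^d$.
\item[(A.2)] $\abs{f(x)-f(x')}\leq L\norm{x-x'}^\alpha$ for all $x,x'\in\real^d$.
\end{enumerate}

\begin{definition}[$(\epsilon,r)$-separated sets]
Write $S_{+r}\doteq\bigcup_{x\in S}B(x,r)$. Sets $A,A'$ are $(\epsilon,r)$-separated if some set $S$ meets every path from $A$ to $A'$ and satisfies $f\leq\inf_{A\cup A'}f-\epsilon$ on $S_{+r}$.
\end{definition}

For $0<\delta<1$, put
$$\ell\doteq\ln\frac{2n}{\delta},\qquad \epsilon_k\doteq 11F\sqrt{\frac{\ell}{k}},\qquad
\tau\doteq\min\braces{\theta,\frac54},\qquad r(\lambda)\doteq\frac\theta2\paren{\frac{4k}{v_d n\lambda}}^{1/d}.$$

\begin{theorem}\label{theo:main}
Assume (A.1) and (A.2), let $C'\doteq\paren{2^{-d}v_d(4L)^{-d/\alpha}}^{2\alpha/(3\alpha+d)}$, and suppose
\begin{equation}\label{eq:k}
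512\paren{\frac{5}{4\tau}}^{d}(d+\ell)\;\leq\; k\;\leq\; C'\paren{F\sqrt\ell}^{2(\alpha+d)/(3\alpha+d)}n^{2\alpha/(3\alpha+d)}.
\end{equation}
With probability at least $1-2\delta$, both statements below hold for all sets $A,A'\subset\real^d$ at once.
\begin{enumerate}[(a)]
\item If $A$ is connected and $\lambda\doteq\inf_A f>2\epsilon_k$, then $A\cap\Xspl$ lies in a single CC of $\G_n(\lambda-2\epsilon_k)$.
\item If $A,A'$ are disjoint and $(6\epsilon_k+2\te,\,r(\lambda))$-separated, where $\lambda\doteq\inf_{A\cup A'}f$, then no CC of $\G_n(\lambda-2\epsilon_k)$ meets both $A$ and $A'$.
\end{enumerate}
\end{theorem}

This contains Theorem 1 of \citet{KV11}, which gives the same conclusions with probability $1-3\delta$. Their upper bound on $k$ has $\ln(n/\delta)$ in place of the larger $\ell$. Their lower bound is $k\geq C\max\{1,\sqrt2/\theta\}^d d\ln(n/\delta)$. It implies ours with $C=2048$, because $5/4<\sqrt2$ and $d+\ell\leq4d\ln(n/\delta)$.

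We also recover their pruning theorem, which concerns the following modes.

\begin{definition}[Salient mode]\label{def:modes}
A leaf of the cluster tree is salient if it lies in a node $M$ of the tree such that, with $\lambda\doteq\inf_M f$:
(i) $M$ contains no other leaf;
(ii) $M$ contains a ball of $\dist$-mass $k/n$;
(iii) $M$ and $\braces{f\geq\lambda}\setminus M$ are $(6\epsilon_k+2\te,\,r(\lambda))$-separated.
\end{definition}

\begin{theorem}[Pruning guarantees]\label{theo:pruning}
In the setting of Theorem~\ref{theo:main}, with probability at least $1-3\delta$:
\begin{enumerate}[(a)]
\item If $\te\geq3\epsilon_k$ and $A_n,A_n'$ are distinct CCs at one level of the pruned tree, then no CC in $G(\lambda)$ meets both, where $\lambda\doteq\min_{A_n\cup A_n'}f$.
\item The salient modes map injectively to the leaves of the pruned tree.
\end{enumerate}
\end{theorem}

\section{Analysis}
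Lemmas~\ref{lem:separation} and \ref{lem:connectedness} give Theorem~\ref{theo:main}. They are deterministic consequences of two events, (D) and (N), which hold together with probability at least $1-2\delta$. Lemmas~\ref{lem:modes} and \ref{lem:pruning} give Theorem~\ref{theo:pruning} at the cost of one more $\delta$.

We assume (A.1), (A.2) and (\ref{eq:k}) from now on. Let $R\doteq(\epsilon_k/(4L))^{1/\alpha}$. Then
\begin{equation}\label{eq:R}
\norm{x-x'}\leq R\implies\abs{f(x)-f(x')}\leq\epsilon_k/4,
\qquad\text{and}\qquad 2\rho(\epsilon_k)\leq R.
\end{equation}
The first claim is (A.2). For the second, raise the upper bound in (\ref{eq:k}) to the power $(3\alpha+d)/(2\alpha)$ and rearrange:
$$k\leq2^{-d}v_d(4L)^{-d/\alpha}\,n\paren{F\sqrt{\ell/k}}^{1+d/\alpha}\leq 2^{-d}nv_dR^d\epsilon_k.$$

\subsection{Maintaining Separation}
Separation needs only the accuracy of $f_n$ on the sample. This is a direct application of the Chernoff bound, carried out in Appendix~\ref{app:density}.

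\begin{lemma}\label{lem:density}
With probability at least $1-\delta$,
\begin{equation}
\abs{f_n(x)-f(x)}\leq\epsilon_k\quad\text{for all }x\in\Xspl.\tag{D}
\end{equation}
\end{lemma}

No further estimate is needed to bound edge lengths, since the level of a vertex already determines its radius.

\begin{lemma}[Separation]\label{lem:separation}
Assume (D), and let $A,A'$ be nonempty sets as in Theorem~\ref{theo:main}(b). Then $\lambda\geq6\epsilon_k+2\te$, and no CC of $\G_n(\lambda-2\epsilon_k)$ meets both sets.
\end{lemma}
\begin{proof}
The separating set $S$ is nonempty and $f\geq0$, so $\lambda\geq6\epsilon_k+2\te$. Hence $t\doteq\lambda-2\epsilon_k-\te\geq\lambda/2>0$, and it suffices to separate the sets in $G_n(t)$. Vertices of $G_n(t)$ have $r_{k,n}\leq\rho(\lambda/4)$, so its edges have length at most $\theta\rho(\lambda/4)=2r(\lambda)$.

Suppose a chain of these edges joins $A$ to $A'$. Drawn as segments, the edges contain a path from $A$ to $A'$, so one of them meets $S$. That edge has an endpoint $v\in S_{+r(\lambda)}$. By (D), $f_n(v)\leq\lambda-5\epsilon_k-2\te<t$, a contradiction.
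\end{proof}

\subsubsection{Identifying Modes}
The sets attached to different salient modes are disjoint, so there are few of them and a union bound shows that each is sampled.

\begin{lemma}[Modes]\label{lem:modes}
Outside an event of probability at most $\delta$, (D) implies Theorem~\ref{theo:pruning}(b).
\end{lemma}
\begin{proof}
Before sampling, fix a node $M_i$ as in Definition~\ref{def:modes} for each salient mode, and let $\lambda_i\doteq\inf_{M_i}f$. By (i) no two of these nodes are nested, so they are disjoint. By (ii) there are at most $n/k$ of them, and each contains a sample point $x_i$ except with total probability at most $(n/k)e^{-k}\leq\delta$.

We may assume there are at least two modes. Let $U_i$ be the CC of $x_i$ in $\G_n(\lambda_i-2\epsilon_k)$, where $x_i$ is a vertex by (D). Suppose $i\neq j$ and $\lambda_i\leq\lambda_j$. Then $x_j\in\braces{f\geq\lambda_i}\setminus M_i$, so by (iii) and Lemma~\ref{lem:separation} both levels are positive and $x_j\notin U_i$. Since $U_j$ lies within one CC at the level of $U_i$, it is disjoint from $U_i$. Send the $i$-th mode to any leaf contained in $U_i$.
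\end{proof}

\subsection{Maintaining Connectedness}
We place finitely many small cylinders around each vertex, so that for any distant target one of them lies entirely closer to it. The cylinders are scaled to the density at that vertex. If all are occupied, the vertex has a useful neighbor in every direction. We begin with the geometry at unit scale.

\begin{lemma}[Cylinders]\label{lem:cylinders}
There is a family $\mathcal K$ of at most $41^d$ cylinders in $B(0,1)$, each of volume at least $(4/5)^dv_d/16$, with this property: whenever $\norm z\geq1$, some $K\in\mathcal K$ satisfies $\norm{w-z}<\norm z$ for all $w\in K$.
\end{lemma}
\begin{proof}
Take a maximal set $E$ of unit vectors at pairwise distances greater than $1/20$. The balls of radius $1/40$ around them are disjoint and lie in $B(0,41/40)$, so $\abs E\leq41^d$. For $e\in E$ let
$$K_e\doteq\braces{be+y:\ 0.5\leq b\leq0.6,\ y\perp e,\ \norm y\leq0.8}.$$
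Its volume is $0.1\cdot0.8^{d-1}v_{d-1}\geq0.8^dv_d/16$, as $v_d\leq2v_{d-1}$. Every $w\in K_e$ has $\norm w^2\leq0.6^2+0.8^2=1$ and $\norm{w-e}^2\leq0.5^2+0.8^2<0.95^2$. Given $z$, maximality provides $e\in E$ within $0.05$ of $z/\norm z$. For $w\in K_e$ we get $\norm{w-z}<0.95+0.05+(\norm z-1)=\norm z$.
\end{proof}

\begin{lemma}[Closer neighbor]\label{lem:neighbor}
With probability at least $1-2\delta$, both (D) and the following hold.
\begin{enumerate}
\item[\rm(N)] Let $u\in\Xspl$ with $f(u)\geq\epsilon_k$. If $\norm{z-u}\geq R$, or if $z\in\Xspl\setminus\{u\}$, then $u$ has a neighbor $w$ in $G_n$ with $\norm{w-z}<\norm{u-z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $X_i=u$ with $f(u)\geq\epsilon_k$, and put $s\doteq\tau\rho(3f(u))$. By (\ref{eq:R}), $s<R$ and $f\geq\frac34f(u)$ on $B(u,s)$. So for each $K\in\mathcal K$,
$$\dist(u+sK)\;\geq\;\frac34f(u)\cdot\frac{(4/5)^dv_ds^d}{16}\;=\;\paren{\frac{4\tau}5}^d\frac{k}{64n}\;\geq\;\frac{8(d+\ell)}{n}.$$
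The other $n-1\geq n/2$ points all miss $u+sK$ with probability at most $e^{-4(d+\ell)}$. Summing over $i$ and $K$ gives at most $n\,41^de^{-4(d+\ell)}\leq\delta$. Assume, then, that all these sets are occupied and that (D) holds.

Every sample point in $B(u,s)$, including $u$, has $f_n\leq f(u)+5\epsilon_k/4\leq3f(u)$, and hence $\theta r_{k,n}\geq\theta\rho(3f(u))\geq s$. So in either graph $u$ is adjacent to all other sample points in $B(u,s)$. If $\norm{z-u}\geq s$, apply Lemma~\ref{lem:cylinders} to $(z-u)/s$ and take for $w$ a sample point in $u+sK$. Otherwise $\norm{z-u}<s<R$, so $z$ is a sample point and we take $w=z$.
\end{proof}

\begin{lemma}[Connectedness]\label{lem:connectedness}
Assume (D) and (N). If $A$ is connected and $\lambda\doteq\inf_Af>2\epsilon_k$, then $A\cap\Xspl$ lies in one CC of $G_n(\lambda-2\epsilon_k)$, and so in one CC of $\G_n(\lambda-2\epsilon_k)$.
\end{lemma}
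\begin{proof}
By (\ref{eq:R}) and (D), every sample point in $A_{+R}$ has $f\geq\epsilon_k$ and is a vertex of $G_n(\lambda-2\epsilon_k)$. Let $U$ be the CC of some $x\in A\cap\Xspl$ in this graph, and let $g(z)\doteq\min_{u\in U}\norm{z-u}$.

Suppose $z\in A$ has $g(z)=R$, or $z\in A\cap\Xspl$ has $0<g(z)<R$. Apply (N) to a point $u\in U$ nearest to $z$. It gives a neighbor $w$ of $u$ with $\norm{w-z}<g(z)\leq R$. Then $w\in A_{+R}$, so $w\in U$, which contradicts the definition of $g(z)$. Neither case can therefore occur.

The continuous function $g$ vanishes at $x$ and omits the value $R$ on the connected set $A$. Thus $g<R$ on $A$. As the second case is also excluded, $g=0$ on $A\cap\Xspl$, that is, $A\cap\Xspl\subset U$.
\end{proof}

This completes the proof of Theorem~\ref{theo:main}.

\subsubsection{Pruning of Spurious Branches}
It remains to check that pruning looks far enough down the tree to find the connections given by Lemma~\ref{lem:connectedness}.

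\begin{lemma}[Pruning]\label{lem:pruning}
(D) and (N) imply Theorem~\ref{theo:pruning}(a).
\end{lemma}
\begin{proof}
Let $A_n,A_n'$ be distinct CCs of $\G_n(t)$. Then $t>\te\geq3\epsilon_k$, while (D) gives $t\leq\lambda+\epsilon_k$. Hence $0<t-\te\leq\lambda-2\epsilon_k$. Any $A\in G(\lambda)$ has $\inf_Af\geq\lambda>2\epsilon_k$, so by Lemma~\ref{lem:connectedness} the set $A\cap\Xspl$ lies in one CC of $G_n(t-\te)$. If $A$ met both $A_n$ and $A_n'$, pruning would have merged them.
\end{proof}

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:density}}\label{app:density}
The Chernoff bound \citep[Theorem 2.1]{JLR00} states that a binomial variable $N$ with mean $\mu$ satisfies, for $a>0$,
$$\mathbb P(N\geq\mu+a)\leq e^{-a^2/(2\mu+2a/3)},\qquad \mathbb P(N\leq\mu-a)\leq e^{-a^2/(2\mu)}.$$
Suppose $a\doteq\abs{\mu-k}\geq2\sqrt{k\ell}$. Then $N$ falls at $k$, or on the other side of $k$ from $\mu$, with probability at most $e^{-a^2/(2k+2a)}\leq e^{-\ell}$. The last step holds because $a^2/(k+a)$ increases with $a$ and $2\sqrt{k\ell}\leq k$.

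\begin{proof}[Proof of Lemma~\ref{lem:density}]
By (\ref{eq:k}), $k\geq512\ell\geq512$, so $\epsilon_k\leq F/2$. Condition on $X_i=x$ and let $t_\pm\doteq f(x)\pm\epsilon_k/2$. We use $t_-$ only when $f(x)\geq\epsilon_k$, since otherwise $f_n(x)\geq f(x)-\epsilon_k$ is automatic. For $t=t_\pm$ we then have $\epsilon_k/2\leq t\leq5F/4$, and $\rho(t)\leq R$ by (\ref{eq:R}).

Let $N$ count the other $n-1$ points in $B(x,\rho(t))$, so that $f_n(x)\geq t$ exactly when $N\geq k$. The mass $p$ of this ball satisfies $np=k\bar f/t$, where $\bar f$ is the average of $f$ on the ball. By (\ref{eq:R}), $\bar f$ is within $\epsilon_k/4$ of $f(x)$. So $np$ is below $k$ for $t_+$ and above $k$ for $t_-$, in each case by at least
$$\frac{k\epsilon_k}{4t}\;\geq\;\frac{k\epsilon_k}{5F}\;=\;2.2\sqrt{k\ell}\;\geq\;2\sqrt{k\ell}+1.$$
The mean of $N$ is within $1$ of $np$. Hence each of the events $f_n(x)\geq t_+$ and $f_n(x)<t_-$ has probability at most $e^{-\ell}$. Summing over $i$ gives $2ne^{-\ell}=\delta$.
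\end{proof}

\section{Population Radii}\label{app:population}
Let $r_k(x)$ be the least radius for which the ball around $x$ has $\dist$-mass $k/n$. Both theorems remain true if edges are defined by $r_k$ instead of $r_{k,n}$, because the edge rule entered through only two bounds.

Lemma~\ref{lem:separation} used that each vertex $v$ of $G_n(t)$ has radius at most $\rho(\lambda/4)$. As $\lambda\geq6\epsilon_k$, (D) and (\ref{eq:R}) give $f\geq\lambda/2-5\epsilon_k/4\geq\lambda/4$ on $B(v,\rho(\lambda/4))$. So $r_k(v)\leq\rho(\lambda/4)$.

Lemma~\ref{lem:neighbor} used that each sample point $w\in B(u,s)$ has radius at least $\rho(3f(u))$. By (\ref{eq:R}), $f\leq f(u)+\epsilon_k/2<3f(u)$ on $B(w,\rho(3f(u)))$. So $r_k(w)\geq\rho(3f(u))$.

\end{document}
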